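# A Complete Class of Distributed Event Triggers for Average Consensus over Switching Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper classifies the local event triggers that solve the average consensus problem for single integrators on all switching weight-balanced digraphs. We use the standard sample-and-hold control law. Triggers may have memory, depend only on edge weights and state differences, and allow early broadcasts without penalty. Each $\theta\in[-\infty,\infty]$ defines a trigger through the Lyapunov function $\sum_i e^{\theta x_i}$, read as the variance at $\theta=0$ and as the largest or smallest state at $\theta=\pm\infty$. We prove that this class is complete: a trigger that is dominated by none of its members has a nonconvergent periodic execution on a finite, persistently connected network. Conversely, with a memory reset, an arbitrarily small margin and bounded silent periods, each member gives exponential convergence on persistently connected networks and a positive minimum inter-event time. For scale-invariant triggers only $\theta=0,\pm\infty$ are needed, and failure means exponential divergence. As an application, we find the exact stability region, over switching networks, of the two-parameter family that underlies the combined algorithms of Xu, Nowzari and Tian.

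## 1. Introduction

Average consensus is a basic step in sensor fusion, vehicle coordination and clock synchronization. Event-triggered coordination reduces its communication cost by letting each agent stay silent until a local condition calls for a broadcast (Dimarogonas et al., 2012); see Nowzari et al. (2019) for a survey. The condition may involve a time-dependent threshold (Seyboth et al., 2013), a state-dependent threshold (Garcia et al., 2013; Nowzari & Cortés, 2016), or an internal dynamic variable (Girard, 2015; Berneburg & Nowzari, 2021).

State-dependent and dynamic triggers are usually derived from a Lyapunov function chosen in advance. This gives sufficient conditions only. It leaves open whether another function, or a rule derived from no function at all, would permit longer silences.

Our starting point is the work of Xu et al. (2019). They proposed to design a whole class of algorithms from a class of Lyapunov functions, and did so for the convex combinations of two quadratic functions. They suggested adding further functions, with the aim of using the best one at each moment and eventually adapting the choice online. This raises two questions. How large is the class of all correct triggers? Can agents move freely within it?

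We answer both questions for *relative triggers* on switching weight-balanced digraphs. These rules, defined in Section 3, see only weights and state differences and tolerate early broadcasts. We construct triggers $\mathcal T_\theta$, $\theta\in[-\infty,\infty]$, and prove the following.

1. Every relative trigger that guarantees consensus on all persistently connected balanced networks is dominated by a single $\mathcal T_\theta$ (Theorem 6.4). If the trigger is also scale-invariant, it is certified by the variance, the maximum or the minimum.
2. Each $\mathcal T_\theta$, with a reset, a margin and bounded silent periods, gives an exponentially convergent algorithm without Zeno behavior (Section 5).
3. No $\mathcal T_\theta$ dominates another. For any two values of $\theta$, letting agents alternate between the two algorithms can destroy convergence when the margin is small (Corollary 6.5).

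Lyapunov-based design therefore loses nothing in this setting, and one parameter exhausts it. To our knowledge, no converse theorem of this kind was known for event-triggered consensus. The necessity statements concern triggers that must work on *all* switching balanced networks. We do not claim them for a fixed graph or for undirected graphs alone.

Several ingredients have precedents. The member $\theta=0$ is an integral form of the dynamic triggers of Girard (2015) and Berneburg and Nowzari (2021), and the latter already obtain a positive minimum inter-event time. The members $\theta=\pm\infty$ are one-sided forms of the convexity conditions of Tsitsiklis et al. (1986) and Moreau (2005). Converse passivity theorems (Khong & van der Schaft, 2018) are similar in spirit to our main result. The same parameter line appears in the classification of monotone additive statistics by Mu et al. (2024). Extracting an exponential from a translation-invariant cone is a classical idea (Choquet & Deny, 1960; Furstenberg, 1965).

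Section 2 collects preliminaries and Section 3 states the problem. Section 4 reviews the related designs and introduces our class, whose stability is analyzed in Section 5. Section 6 proves completeness, Section 7 treats the combined algorithms as a case study, and Section 8 concludes.

**Notations:** $\mathbf 1$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm, and $z_+=\max\{z,0\}$. Piecewise constant functions are right-continuous and have finitely many jumps on bounded intervals.

## 2. Preliminaries

A *network* consists of agents $1,\dots,N$ and piecewise constant weights $w_{ij}(t)\ge0$, with $w_{ii}=0$, that are weight-balanced at all times:
$$d_i(t):=\sum_j w_{ij}(t)=\sum_j w_{ji}(t).$$
Agent $i$ *listens to* $j$ when $w_{ij}>0$, and is *isolated* when $d_i=0$.

A network is *persistently connected* if there are $d_{\max},B,\omega>0$ such that, for all $t$, we have $d_i(t)\le d_{\max}$ and the edges $(i,j)$ with $\int_t^{t+B}w_{ij}\ge\omega$ form a strongly connected digraph. Fixed strongly connected balanced digraphs are a special case.

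Let $S_k(x)$ be the sum of the $k$ largest entries of $x\in\mathbb R^N$. We write $x\succ y$ if $S_N(x)=S_N(y)$ and $S_k(x)>S_k(y)$ for $1\le k<N$. We need two classical facts.

- **Transfers** (Marshall et al., 2011, proof of Lemma 2.B.1). Suppose $x\succ y$ and both are sorted decreasingly. Then $y$ is obtained from $x$ by finitely many transfers. Each moves a positive amount from an entry $j$ to an entry $k>j$, leaving the former at least $y_j$ and the latter at most $y_k$.
- **Schauder–Tychonoff theorem.** A continuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point.

## 3. Problem Statement

The agents follow the usual law
$$\dot x_i=u_i=\sum_j w_{ij}(t)(\hat x_j-\hat x_i),\tag{1}$$
where $\hat x_i$ is the state of agent $i$ at its latest broadcast. The average $\bar x$ of the states is conserved. Set
$$e_i=x_i-\hat x_i,\qquad \phi_i=\sum_j w_{ij}(\hat x_j-\hat x_i)^2 .$$
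The Cauchy–Schwarz inequality gives $u_i^2\le d_i\phi_i$.

An *execution* is a solution of (1) in which every agent broadcasts at time $0$ and finitely often on bounded intervals. The value $\hat x_j$ is available to whoever currently listens to $j$. In particular, a change of weights does not by itself force a broadcast, which differs from the convention of Nowzari and Cortés (2016, Proposition 5.4).

To reason about all triggering rules at once, we describe a rule by the local behavior that it permits. A *history* $h$ of duration $T>0$ consists of:

- an initial value $x(0)\in\mathbb R$;
- a finite set of broadcast times in $[0,T)$ that contains $0$;
- a piecewise constant *view*, which assigns to each $t\in[0,T)$ a finite unordered list of pairs $(w_k,y_k)$, the weights and last broadcast values of the neighbors.

These data determine $x$ and $\hat x$ through $\dot x=\sum_kw_k(y_k-\hat x)$. The *held values* of $h$ are the values taken by $\hat x$ and the $y_k$ on $[0,T)$, and its *final value* is $x(T)$. The broadcast times cut $h$ into silent periods, called *episodes*.

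**Definition 3.1.** A *trigger* is a set $\mathcal T$ of histories with the following properties.

**(A1)** $\mathcal T$ contains all truncations of its members to shorter durations. If $h,h'\in\mathcal T$ and $h'$ starts at the final value of $h$, then their concatenation, with a broadcast at the junction, is in $\mathcal T$.

**(A2)** For all $w\ge0$ and $R>0$ there is $\tau>0$ such that $\mathcal T$ contains every one-episode history of duration at most $\tau$ whose view is a single constant pair $(w,y)$ with $|y-x(0)|\le R$. Here $w=0$ stands for the empty view.

The trigger is *relative* if it is invariant under adding a constant to all values. It is *scale-invariant* if it is invariant under multiplying all values by a positive constant.

Condition (A1) says that an agent may broadcast early, and is then allowed at least what a newly started agent is allowed. Condition (A2) excludes continuous communication. The definition covers static thresholds, local timers and dynamic triggers that accumulate credit. A menu of rules from which agents choose at each broadcast is again a trigger. Rules that rely on agent identities, network size, absolute time or a nonrenewable initial budget are not covered.

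An execution is *admissible* for $\mathcal T$ if the history of every agent up to every time belongs to $\mathcal T$. We say that $\mathcal T'$ *dominates* $\mathcal T$ if $\mathcal T\subseteq\mathcal T'$, so that $\mathcal T'$ permits every silence that $\mathcal T$ permits.

**Definition 3.2.** A trigger is *correct* if $x(t)\to\bar x\mathbf 1$ in every admissible execution with bounded episode lengths on every persistently connected network. It is *amplifying* if there is an admissible execution with $x(0)\neq\bar x\mathbf 1$ in which $x(T)-\bar x\mathbf 1$ is a permutation of $\rho\,(x(0)-\bar x\mathbf 1)$ for some $T>0$ and $\rho>1$.

We will see that correct triggers are never amplifying. Our objective is to find all relative triggers that are not amplifying, and to derive correct algorithms from the maximal ones.

## 4. Distributed Trigger Design

### 4.1. Related work

Nowzari and Cortés (2016) use the function $\frac12\|x-\bar x\mathbf 1\|^2$ to derive the rule $e_i^2\le\sigma_i\phi_i/(4d_i)$, with $\sigma_i\in(0,1)$. Xu et al. (2019) derive a second rule from $\frac12x^TL^Tx$, where $L$ is the Laplacian. They then interpolate between the two:
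$$e_i^2\le\sigma_i\Big[\frac{\lambda\,\phi_i}{4d_i}+(1-\lambda)\frac{2\delta_ib_ic_i}{(b_i+c_i)d_i}\,u_i^2\Big],\qquad\lambda\in[0,1].\tag{2}$$
Here $b_i,c_i>0$ are design parameters with $\delta_i:=1-\frac12d_ib_i-\frac12\sum_jw_{ij}c_j>0$. Their expression for the derivative of the second function presupposes a symmetric $L$. We treat (2) on digraphs in Section 7.

Both derivations bound cross terms by Young's inequality. A converse theorem requires an exact accounting instead.

### 4.2. Proposed class

For $f:\mathbb R\to\mathbb R$ and a history $h$, define the *gain*
$$G_f(h)=f(x(T))-f(x(0))-\int_0^T\sum_kw_k\big(f(y_k)-f(\hat x)\big)\,dt.\tag{3}$$
It is linear in $f$, additive under concatenation, and zero when $f$ is affine. For real $\theta$, let
$$\psi_\theta(z)=\frac{e^{\theta z}-1-\theta z}{\theta^2},\qquad\psi_0(z)=\frac{z^2}2 .$$
Then $\psi_\theta(0)=\psi_\theta'(0)=0$ and $\psi_\theta''(z)=e^{\theta z}$.

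**Lemma 4.1.** *If $h_1,\dots,h_N$ are the histories of the agents in an execution on $[0,T]$, then*
$$\sum_if(x_i(T))-\sum_if(x_i(0))=\sum_iG_f(h_i).\tag{4}$$
*Moreover, summing over the episodes $[t_0,t_1]$ of a history $h$, with $\hat x=x(t_0)$,*
$$G_{\psi_\theta}(h)=\sum e^{\theta\hat x}\Big[\psi_\theta\big(x(t_1)-\hat x\big)-\int_{t_0}^{t_1}\sum_kw_k\,\psi_\theta(y_k-\hat x)\,dt\Big].\tag{5}$$

*Proof.* Weight balance gives $\sum_{i,j}w_{ij}(f(\hat x_j)-f(\hat x_i))=0$, which proves (4). For (5), substitute
$$\psi_\theta(\hat x+z)=\psi_\theta(\hat x)+\psi_\theta'(\hat x)z+e^{\theta\hat x}\psi_\theta(z)$$
into (3) on each episode. The affine part has zero gain. ∎

Our Lyapunov functions are
$$V_\theta(x)=\sum_i\psi_\theta(x_i-\bar x),\qquad V_{\infty}(x)=\max_ix_i-\bar x,\qquad V_{-\infty}(x)=\bar x-\min_ix_i .$$

**Definition 4.2.** The set $\mathcal T_\theta$ consists of the histories for which every truncation $h$, including the history itself, satisfies the following condition.

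- For $\theta\in\mathbb R$: $G_{\psi_\theta}(h)\le0$.
- For $\theta=\infty$: the final value of $h$ is at most its largest held value.
- For $\theta=-\infty$: the final value of $h$ is at least its smallest held value.

For implementation we reset the memory at each broadcast and introduce a margin parameter $\sigma\in(0,1)$. During an episode that starts at $t_0$, the triggering function is
$$F(t)=\begin{cases}\sigma\,\psi_\theta\!\Big(\dfrac{x(t)-\hat x}{\sigma}\Big)-\displaystyle\int_{t_0}^t\sum_kw_k\,\psi_\theta(y_k-\hat x)\,ds,&\theta\in\mathbb R,\\[3mm] \pm\big(x(t)-\hat x\big)-\sigma\displaystyle\max_{k,\ t_0\le s<t}\big(\pm(y_k(s)-\hat x)\big)_+,&\theta=\pm\infty,\end{cases}\tag{6}$$
where an empty maximum is $0$. Let $\mathcal T_{\theta,\sigma}$ be the set of histories with $F\le0$ throughout every episode, endpoints included.

By convexity, $\sigma\psi_\theta(z/\sigma)$ is nonincreasing in $\sigma$ and at least $\psi_\theta(z)$. Hence $\mathcal T_{\theta,\sigma}$ grows with $\sigma$, and (5) gives $\mathcal T_{\theta,\sigma}\subseteq\mathcal T_\theta$. Both facts are immediate for $\theta=\pm\infty$. All these sets satisfy (A1) and are relative, and (A2) follows from Proposition 5.1 below. Table 1 gives the resulting algorithm, in which $H>0$ may be arbitrarily large.

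> **Table 1. Event-triggered coordination algorithm with parameters $(\theta,\sigma,H)$.**
> After a broadcast at $t_0$, agent $i$ next broadcasts at the first $t>t_0$ at which
> 1. $\int_{t_0}^td_i\ge\sigma$ and $F(t)\ge0$; or
> 2. $t=t_0+H$.

## 5. Stability Analysis

We first exclude Zeno behavior and then establish convergence.

**Proposition 5.1 (Non-Zeno Behavior).** *In any episode, $F(t)\le0$ as long as $\int_{t_0}^t\sum_kw_k\le\sigma$. On a network with $d_i\le d_{\max}$, Table 1 generates an execution that is admissible for $\mathcal T_{\theta,\sigma}$, with inter-event times at least $\min\{H,\sigma/d_{\max}\}$.*

*Proof.* Let $\mu=\int_{t_0}^t\sum_kw_k\,\delta_{y_k-\hat x}\,ds$, where $\delta_z$ is the unit mass at $z$. Then $x(t)-\hat x=\int z\,d\mu$. If $\mu$ has mass at most $\sigma$, we complete $\mu/\sigma$ to a probability measure by an atom at $0$. Jensen's inequality then gives $F(t)\le0$ for real $\theta$. For $\theta=\pm\infty$, we use that a mean lies between the extremes of the support.

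The function $F$ depends only on the view before $t$, is left-continuous, and can only jump downward. The first time in Table 1 therefore exists, and $F\le0$ up to and including it. The bound on inter-event times follows from the two conditions in the table. ∎

**Proposition 5.2.** *Every execution admissible for $\mathcal T_\theta$ satisfies $V_\theta(x(t))\le V_\theta(x(0))$ for all $t$, and is bounded.*

*Proof.* Shift the values so that $\bar x=0$. For real $\theta$, the inequality follows from (4). For $\theta=\infty$, induction over the broadcast times shows that no held value, and hence no state, exceeds $\max_ix_i(0)$. The case $\theta=-\infty$ is symmetric. In each case the sublevel sets of $V_\theta$ in $\{\bar x=0\}$ are bounded. ∎

**Theorem 5.3 (Exponential Convergence).** *Let $\theta\in[-\infty,\infty]$ and $\sigma\in(0,1)$. On a persistently connected network, every execution that is admissible for $\mathcal T_{\theta,\sigma}$ and has episodes of length at most $H$ converges exponentially to $\bar x\mathbf 1$. In particular, $\mathcal T_{\theta,\sigma}$ is correct.*

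*Proof.* Assume $\bar x=0$. Below, $c$ and $C$ are positive constants that may depend on the network, the parameters and $x(0)$, but not on time.

**Case 1: $\theta\in\mathbb R$.** By Proposition 5.2, all states and their differences lie in a compact interval. On this interval $\psi_\theta(z)$ is comparable to $z^2$. Also $\sigma\psi_\theta(z/\sigma)\ge(1+c)\psi_\theta(z)$ there, because the ratio $\sigma\psi_\theta(z/\sigma)/\psi_\theta(z)$ exceeds $1$ for $z\ne0$ and tends to $1/\sigma$ at $0$.

Since $F\le0$, the term of (5) for any complete or truncated episode $[t_0,t_1]$ of agent $i$ therefore lies between $-C\int_{t_0}^{t_1}\phi_i$ and $-c\int_{t_0}^{t_1}\phi_i$.

Put $\Phi(s,t)=\int_s^t\sum_i\phi_i$. Apply (4) at two times $t'>t\ge H$ and subtract. The episodes completed by time $t$ cancel, and those in progress at $t$ began no earlier than $t-H$. Thus
$$V_\theta(x(t))-V_\theta(x(t'))\ge c\,\Phi(t,t')-C\,\Phi(t-H,t).$$
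Using $V_\theta\ge0$ and letting $t'\to\infty$, we get
$$\Phi(t,\infty)\le C\|x(t)\|^2+C\,\Phi(t-H,t).\tag{7}$$

For $s\in[t,t+B]$, the value $\hat x_i(s)$ was sampled in $[t-H,t+B]$. Hence
$$|\hat x_i(s)-x_i(t)|^2\le\Big(\int_{t-H}^{t+B}|u_i|\Big)^2\le C\,\Phi(t-H,t+B).$$
It follows that
$$\big(x_i(t)-x_j(t)\big)^2\int_t^{t+B}w_{ij}\le C\,\Phi(t-H,t+B)\quad\text{for all } i,j.$$
Persistent connectivity and $\bar x=0$ now give
$$\|x(t)\|^2\le C\,\Phi(t-H,t+B).\tag{8}$$

By (7) and (8), the tail $Q(t)=\Phi(t,\infty)$ is finite and satisfies
$$Q(t+B)\le Q(t)\le C\big(Q(t-H)-Q(t+B)\big).$$
So $Q(t+B)\le\frac C{1+C}Q(t-H)$. Thus $Q$ decays exponentially, and so does $\|x\|$ by (8).

**Case 2: $\theta=\infty$.** The case $\theta=-\infty$ is symmetric. We adapt the usual propagation argument for asynchronous agreement. Fix $t\ge2H$, and let $M=M(t)$ be the largest state attained on $[t-2H,t]$.

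Any episode in progress after $t$ involves only values broadcast at or after $t-2H$. By (6) and induction over the broadcast times, all later states are at most $M$, and $x_i-\hat x_i\le\sigma(M-\hat x_i)$.

Write $p_i=M-x_i$ and $\hat p_i=M-\hat x_i$. After time $t$ we have $0\le\hat p_i\le p_i/(1-\sigma)$, so
$$\dot p_i\ge\sum_jw_{ij}\hat p_j-Kp_i,\qquad K=\frac{d_{\max}}{1-\sigma}.\tag{9}$$

Let $D=(N-1)(H+B)+2H$. Some agent has $x_i(t)\le0$, and for this agent (9) gives $p_i\ge e^{-KD}M$ on $[t,t+D]$.

Suppose that $p_j\ge cM$ on $[s,t+D]$ for all $j$ in a nonempty proper subset $J$ of the agents. Then $\hat p_j\ge cM$ on $[s+H,t+D]$ for $j\in J$. There are $i\notin J$ and $j\in J$ with $\int_{s+H}^{s+H+B}w_{ij}\ge\omega$. By (9), $p_i\ge e^{-KD}\omega cM$ on $[s+H+B,t+D]$.

After $N-1$ such steps, all agents satisfy $p_i\ge cM$ on $[t+D-2H,t+D]$, with a smaller $c$. Hence $M(t+D)\le(1-c)M(t)$. Since $\bar x=0$, we have $\min_ix_i\ge-(N-1)\max_ix_i$, and the claim follows. ∎

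## 6. Completeness of the Class

We now prove the converse. Two lemmas describe what can be achieved, under an arbitrary trigger $\mathcal T$, by choosing the network. The first says that the spread of the states can be reduced exactly as desired.

**Lemma 6.1.** *Suppose $x\succ y$ and $y$ is not a multiple of $\mathbf 1$. Then some admissible execution leads from $x$ to a permutation of $y$. On an initial interval, its graph is a directed cycle through all agents.*

*Proof.* See Appendix A. ∎

For a history $h$, let $g_h(s)$ be the gain (3) of the function $z\mapsto(z-s)_+$. The function $g_h$ is continuous. It vanishes outside the smallest interval containing the held and final values, since affine functions have zero gain. The second lemma says that this gain can be realized by a finite network.

**Lemma 6.2.** *Let $h\in\mathcal T$ have its held values in a compact interval $I$, and let $\eta>0$. There is an admissible execution, from a state $x$ with entries in $I$ to a state $x'$, such that*
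$$\sum_i(x_i'-s)_+-\sum_i(x_i-s)_+\ge g_h(s)-\eta\qquad\text{for all }s\in\mathbb R.$$

*Proof.* See Appendix B. ∎

Together they give a converse Lyapunov result that assumes no symmetry of the trigger.

**Proposition 6.3.** *Suppose that $\mathcal T$ is not amplifying, and let $I=[a,b]$ with $a<b$. There is a probability measure $m$ on $I$ such that the convex function $f(z)=\int(z-s)_+\,dm(s)$ satisfies*
$$G_f(h)=\int g_h\,dm\le0$$
*for every $h\in\mathcal T$ with held values in $I$.*

*Proof.* Let $\mathcal K\subseteq C(I)$ be the convex cone generated by these functions $g_h$. If $\mathcal K$ misses the open cone of strictly positive functions, the Hahn–Banach and Riesz theorems provide $m$.

Otherwise, some finite combination $\sum_lq_lg_{h_l}$ is strictly positive on $I$. By approximation and scaling, we may take the $q_l$ to be positive integers. Run $q_l$ disjoint copies of the execution of Lemma 6.2 for each $h_l$, prolonging the shorter ones by isolating their agents. For small $\eta$, we obtain an admissible execution from some $x\in I^N$ to some $x'$ with
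$$\sum_i(x_i'-s)_+>\sum_i(x_i-s)_+\qquad\text{for all }s\in I.\tag{10}$$
The vector $x$ is not a multiple of $\mathbf 1$, since otherwise nothing would move.

We claim that $x'\succ x$. The total sums agree. Fix $1\le k<N$, and let $s$ be the $k$-th largest entry of $x'$.

- If $s\in I$, then (10) gives $S_k(x')=ks+\sum_i(x_i'-s)_+>ks+\sum_i(x_i-s)_+\ge S_k(x)$.
- If $s>b$, then $S_k(x')>kb\ge S_k(x)$.
- If $s<a$, the $N-k$ smallest entries of $x'$ sum to less than $(N-k)a$, while those of $x$ sum to at least $(N-k)a$. Again $S_k(x')>S_k(x)$.

These inequalities are strict, so $x'\succ\bar x\mathbf 1+\rho(x-\bar x\mathbf 1)$ for some $\rho>1$. By Lemma 6.1 and (A1), $\mathcal T$ is amplifying, which is a contradiction. ∎

The function $f$ may depend on $I$. Our main result shows that for a relative trigger, a single member of our class serves on all intervals.

**Theorem 6.4 (Completeness).** *For a relative trigger $\mathcal T$, the following are equivalent.*

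*(a) $\mathcal T$ is not amplifying.*

*(b) $\mathcal T\subseteq\mathcal T_\theta$ for some $\theta\in[-\infty,\infty]$.*

*(c) For some $\theta\in[-\infty,\infty]$, every admissible execution on every network satisfies $V_\theta(x(t))\le V_\theta(x(0))$ for all $t$.*

*If these fail, there is a periodic, persistently connected network with a periodic admissible execution that does not converge to consensus. Hence every correct relative trigger is dominated by some $\mathcal T_\theta$.*

*If $\mathcal T$ is also scale-invariant, then $\theta$ can be taken in $\{-\infty,0,\infty\}$. In that case, failure of (a)–(c) yields an exponentially diverging admissible execution on a periodic, persistently connected network.*

*Proof.* Proposition 5.2 shows that (b) implies (c). Dilating a nonzero disagreement vector by $\rho>1$ strictly increases every $V_\theta$, so (c) implies (a). Steps 1–3 prove that (a) implies (b), and Steps 4 and 5 prove the remaining claims.

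Assume (a), and assume that $\mathcal T$ is contained in neither $\mathcal T_\infty$ nor $\mathcal T_{-\infty}$. Shifting the values of $h$ by $v$ replaces $g_h(s)$ by $g_h(s-v)$. So for each $R>0$, Proposition 6.3 gives a probability measure $m=m_R$ on $[-R,R]$ that satisfies
$$\int g_h(s-v)\,dm(s)\le0\tag{11}$$
whenever $h\in\mathcal T$ and its held values, shifted by $v$, lie in $[-R,R]$.

**Step 1: A growth bound.** Since $\mathcal T\not\subseteq\mathcal T_\infty$, some $h^+\in\mathcal T$ ends above all its held values. Shift it so that its largest held value is $0$, and let $\delta^+>0$ be its final value. Likewise, some $h^-\in\mathcal T$ has smallest held value $0$ and final value $-\delta^-<0$. Choose $\ell>0$ so that the held values of both lie in $[-\ell,\ell]$. By (3),
$$\begin{aligned}g_{h^+}(s)&=(\delta^+-s)_+\ \text{ for }s\ge0,&\qquad g_{h^+}(s)&=0\ \text{ for }s\le-\ell,\\ g_{h^-}(s)&=(\delta^-+s)_+\ \text{ for }s\le0,&\qquad g_{h^-}(s)&=0\ \text{ for }s\ge\ell .\end{aligned}$$
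For $h^-$ we used that $(z-s)_+$ and $(s-z)_+$ differ by an affine function of $z$.

Let $r=\frac12\min\{\delta^+,\delta^-\}$, and let $C$ bound $|g_{h^\pm}|$. For $\ell\le v\le R$, apply (11) to $h^+$ shifted by $v$ and to $h^-$ shifted by $-v$. This gives
$$r\,m([v,v+r])\le C\,m([v-\ell,v]),\qquad r\,m([-v-r,-v])\le C\,m([-v,-v+\ell]).$$
Therefore $m([-v-r,v+r])\le(1+2C/r)\,m([-v,v])$. This holds trivially for $v>R$ as well. Iterating,
$$m([-\ell-nr,\ell+nr])\le(1+2C/r)^n\,m([-\ell,\ell])\qquad\text{for all }n\ge0.\tag{12}$$

**Step 2: A measure on the whole line.** By (12), $m_R([-\ell,\ell])>0$, and we rescale $m_R$ to make this mass $1$. The rescaled measures are uniformly bounded on each compact set. Along a subsequence $R\to\infty$ they converge vaguely, that is, against continuous functions of compact support. The limit gives $[-\ell,\ell]$ mass at least $1$, and it satisfies (11) for all $h\in\mathcal T$ and all $v\in\mathbb R$.

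Let $\mathcal C$ be the cone of locally finite positive measures on $\mathbb R$ that satisfy (11) for all $h\in\mathcal T$ and all $v$. We have shown that $\mathcal C\neq\{0\}$. The cone is convex, vaguely closed and translation-invariant. By the argument of Step 1, each of its members satisfies (12).

**Step 3: An exponential measure.** Fix a continuous, compactly supported $\chi\ge0$ with $\chi\ge1$ on $[-\ell,\ell]$. By (12), $\int\chi\,dm>0$ for every nonzero $m\in\mathcal C$, and the set
$$\mathcal C_1=\Big\{m\in\mathcal C:\int\chi\,dm=1\Big\}$$
is uniformly bounded on compact sets. It is therefore nonempty, convex and vaguely compact.

Let $(Um)(A)=m(A+1)$. The map $m\mapsto Um/\int\chi\,d(Um)$ is a continuous self-map of $\mathcal C_1$. By the Schauder–Tychonoff theorem, there are $m\in\mathcal C_1$ and $\theta\in\mathbb R$ with $Um=e^\theta m$. The measure $d\nu=e^{-\theta s}dm$ is then nonzero and $1$-periodic.

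Multiply (11) by $e^{-\theta v}$ and integrate over $v\in[0,1]$:
$$0\ge\int_0^1\!\!\int g_h(s-v)\,e^{\theta(s-v)}\,d\nu(s)\,dv=\nu([0,1))\int g_h(s)\,e^{\theta s}\,ds .$$
On any interval $[-A,A]$, the functions $\psi_\theta(z)$ and $\int_{-A}^A(z-s)_+e^{\theta s}ds$ have the same second derivative, so they differ by an affine function. Taking $A$ large shows that $\int g_h(s)e^{\theta s}ds=G_{\psi_\theta}(h)$.

Thus $G_{\psi_\theta}\le0$ on $\mathcal T$. Since $\mathcal T$ is closed under truncation, $\mathcal T\subseteq\mathcal T_\theta$.

**Step 4: A periodic execution.** Suppose that $\mathcal T$ is amplifying. After a shift, an admissible execution leads from some $x\ne0$ of mean zero to a permutation of $\rho x$. We have $S_k(x)>0$ for $1\le k<N$, so $\rho x\succ\rho'x$ for every $\rho'\in[1,\rho)$.

By Lemma 6.1, the execution can be continued to a permutation of $\rho'x$, passing through a strongly connected graph. Call the whole execution a round. With $\rho'=1$, repeat the round with the agents relabeled accordingly. The labels return after finitely many rounds, so the network and the execution are periodic. Every agent broadcasts in every round, and the state returns to $x$ infinitely often. Hence $\mathcal T$ is not correct.

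**Step 5: Scale-invariant triggers.** If such a trigger is amplifying, take $\rho'>1$ in Step 4. Multiplying all values in the $n$-th round by $(\rho')^{n}$, for $n=0,1,\dots$, gives exponential divergence on a periodic network.

If instead $\mathcal T\subseteq\mathcal T_\theta$ with $\theta$ real, scale any $h\in\mathcal T$ by $\varepsilon>0$. The identity $\psi_\theta(\varepsilon z)=\varepsilon^2\psi_{\varepsilon\theta}(z)$ gives $G_{\psi_{\varepsilon\theta}}(h)\le0$. Letting $\varepsilon\to0$ yields $\mathcal T\subseteq\mathcal T_0$. ∎

The next result shows that every member of the class is needed, and that members cannot be mixed freely.

**Corollary 6.5.** *The triggers $\mathcal T_\theta$ are pairwise incomparable, and they are exactly the maximal relative triggers that are not amplifying. For any $\theta_1\ne\theta_2$ there is $\sigma<1$ such that letting agents choose between $\mathcal T_{\theta_1,\sigma}$ and $\mathcal T_{\theta_2,\sigma}$ at each broadcast is not correct.*

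*Proof.* Given $\theta\ne\theta'$, we exhibit a history in $\mathcal T_{\theta,\sigma}\setminus\mathcal T_{\theta'}$ for some $\sigma<1$. It has one episode, starts at $0$ and has a constant view.

Suppose first that both parameters are real. Since $\psi_\theta(z)=z^2/2+\theta z^3/6+O(z^4)$, the ratio $\psi_{\theta'}/\psi_\theta$ is not constant. So there are $p,q\ne0$ and $c>0$ with
$$\psi_\theta(p)<c\,\psi_\theta(q),\qquad\psi_{\theta'}(p)>c\,\psi_{\theta'}(q).$$
Take duration $1$ and the view $\{(c,q),(w,\eta)\}$, where $w\eta=p-cq$ and $|\eta|$ is small. Omit the second pair if $p=cq$.

The final value is $p$, and the second pair contributes $O(|\eta|)$ to (5). Hence $G_{\psi_{\theta'}}>0$. For the parameter $\theta$ and $\sigma$ close to $1$, we have $F(1)\le0$. Since $F$ is convex in $t$ and $F(0)=0$, the history lies in $\mathcal T_{\theta,\sigma}$.

If $\theta$ is real and $\theta'=\pm\infty$, use the same history with $p=\pm1$, $q=\mp1$ and $c$ large.

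If $\theta=\pm\infty$, use duration $2$ and the view $\{(1,\mp1)\}$. This history lies in $\mathcal T_{\pm\infty,\sigma}$ and ends at $\mp2$, so it is not in $\mathcal T_{\mp\infty}$. It is in no $\mathcal T_{\theta'}$ with $\theta'$ real, because $\psi_{\theta'}(\mp2)>2\psi_{\theta'}(\mp1)$.

Together with Theorem 6.4, this proves the first statement. For the second, consider all concatenations of histories from $\bigcup_{\sigma<1}(\mathcal T_{\theta_1,\sigma}\cup\mathcal T_{\theta_2,\sigma})$. They form a relative trigger contained in no $\mathcal T_{\theta'}$, which therefore has a periodic nonconvergent execution. That execution has finitely many distinct episodes, so a single $\sigma<1$ admits all of them. ∎

## 7. Case Study: The Combined Algorithms

The rule (2) has the form
$$e^2\le\alpha\,\frac{\phi}{d}+\beta\,\frac{u^2}{d^2},\qquad\alpha,\beta\ge0,\quad\alpha+\beta>0,\tag{13}$$
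where we omit the agent index and read the right side as $0$ for an isolated agent. Let $\mathcal S_{\alpha,\beta}$ be the set of histories that satisfy (13) on $[0,T)$. It is a relative, scale-invariant trigger. Theorem 6.4 reduces its stability on all networks to a calculation for one agent.

**Theorem 7.1.** *All executions admissible for $\mathcal S_{\alpha,\beta}$, on all switching balanced networks, are bounded if and only if*
$$\alpha+\beta\le\tfrac14\qquad\text{or}\qquad\alpha=0\ \text{ and }\ \beta\le1.$$
*Outside this region, some admissible execution diverges exponentially on a periodic, persistently connected network. If $\alpha+\beta<\frac14$, or if $\alpha=0$ and $\beta<1$, the trigger is correct.*

*Proof.* Put $r=\sqrt{\alpha+\beta}$. By Theorem 6.4 and symmetry under $x\mapsto-x$, it suffices to test containment in $\mathcal T_0$ and $\mathcal T_\infty$.

**Step 1: Containment in $\mathcal T_0$.** From (13) and $u^2\le d\phi$ we get $|eu|\le r\phi$. Hence $e^2\le2r\int_{t_0}^t\phi$ in each episode. This gives containment in $\mathcal T_0$ if $r\le\frac12$, and in $\mathcal T_{0,2r}$ if $r<\frac12$.

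If $r>\frac12$, choose $q>1$ with $q/(q+1)<r$. Consider one episode that starts at $0$ and has a single neighbor of weight $1$. For $k=0,\dots,n$ in turn, the neighbor shows the value $q^k$ until $x$ reaches $rq^k$. This history satisfies (13), and
$$\int\phi=r+r\Big(1-\frac1q\Big)\sum_{k=1}^nq^{2k}\le r+rq^{2n}\frac q{q+1}.$$
For large $n$ this is less than the final value of $e^2$, which is $r^2q^{2n}$. The history is therefore not in $\mathcal T_0$.

**Step 2: Containment in $\mathcal T_\infty$.** Let $\alpha=0$. The error increases only when $u>0$, and at such times
$$e\le\sqrt\beta\,u/d\le\sqrt\beta\,\max_k(y_k-\hat x).$$
This gives containment in $\mathcal T_\infty$ if $\beta\le1$, and in $\mathcal T_{\infty,\sqrt\beta}$ if $\beta<1$. If $\beta>1$, an agent may overshoot a single constant neighbor above it.

Now let $\alpha>0$. Start at $0$ with the view $\{(1,1),(\frac1{2y},-y)\}$, where $y\ge\max\{1,16/\alpha\}$. Then $u=\frac12$ and $\alpha\phi/d\ge\alpha y/4\ge4$. The agent may travel silently to $2$, which exceeds all held values.

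The claims now follow from Proposition 5.2 and Theorems 5.3 and 6.4. ∎

The divergence here does not rely on optional early broadcasts. Each episode of a history in $\mathcal S_{\alpha,\beta}$ is itself in $\mathcal S_{\alpha,\beta}$, so the proof of Proposition 6.3 can use one-episode histories. In the resulting construction, insert a pause with zero weights wherever two executions are concatenated. Every broadcast with $e_i\neq0$ then occurs at the moment the agent becomes isolated, where (13) forces it.

Theorem 7.1 has two consequences for the combination of algorithms.

First, averaging the thresholds of two correct triggers is not safe in general. The triggers $\mathcal S_{1/5,\,0}$ and $\mathcal S_{0,\,4/5}$ are both correct, whereas their midpoint $\mathcal S_{1/10,\,2/5}$ diverges on some network.

Second, the specific family (2) can be adapted online when the $c_j$ share a common value $c$. Put $\gamma_i=d_i(b_i+c)/2$. Then $\delta_i=1-\gamma_i$, and
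$$\frac{2\delta_ib_ic\,d_i}{b_i+c}\le\gamma_i(1-\gamma_i)\le\frac14 .$$
So (2) implies $e_i^2\le\sigma\phi_i/(4d_i)$ with $\sigma=\max_i\sigma_i$, whatever the value of $\lambda$. The entire family thus lies in the single trigger $\mathcal T_{0,\sqrt\sigma}$. Each agent may vary its own $\lambda_i(t)$ arbitrarily. By Theorem 5.3, every resulting non-Zeno execution with bounded episodes on a persistently connected network converges exponentially.

## 8. Conclusion

This paper identifies a complete class of relative triggers for average consensus over switching weight-balanced digraphs. Every correct relative trigger is dominated by a member $\mathcal T_\theta$. Each member yields an exponentially convergent algorithm once a reset, a margin and a bound on silent periods are added. Agents may adapt their rules freely within one $\mathcal T_{\theta,\sigma}$, whereas switching between values of $\theta$ can destroy convergence.

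Domination compares two triggers on the same local history, and it does not order their total event counts in closed loop. That comparison remains open. So do the corresponding classifications for undirected networks and for fixed graphs, where our constructions are not available.

## Appendix A. Proof of Lemma 6.1

The execution is a concatenation of short steps. In each step, every agent broadcasts at the start and listens to at most one other agent. The states stay in a bounded set, so sufficiently short steps are admissible by (A1) and (A2).

In the first step, connect all agents in a directed cycle of weight $1$. If the step is short enough, the new state, which we again call $x$, still satisfies $x\succ y$.

Next, suppose that two agents listen to each other with weight $1$ for a step of length $\tau\le\frac14$, while the others are isolated. Their sum is preserved and their difference is multiplied by $1-2\tau$. Finitely many such steps realize any transfer from a larger entry to a smaller one that leaves the first strictly larger. Call such a transfer *strict*.

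It remains to handle ties in $y$. Since $y$ is not constant, there is a spanning tree on $\{1,\dots,N\}$ whose edges join indices with different values of $y$. For a tree edge $\{j,k\}$ with $y_j>y_k$, let $v$ be the vector with entry $1$ at $j$, entry $-1$ at $k$, and zeros elsewhere.

These $N-1$ vectors form a basis of $\mathbf 1^\perp$. We can therefore choose arbitrarily small $t_v>0$ such that $y'=y+\sum_vt_vv$ has distinct entries and $x\succ y'$.

Because $y'$ has distinct entries, the transfers of Section 2 that lead from $x$ to a permutation of $y'$ are all strict. For small $t_v$, removing the terms $t_vv$ one at a time also consists of strict transfers. This reaches the same permutation of $y$. ∎

## Appendix B. Proof of Lemma 6.2

One *main agent* will follow $h$. Divide $[0,T)$ into finitely many slots on which the view and $\hat x$ are constant. Choose the slots short enough that (A2), with $R$ at least the length $|I|$ of $I$, applies to $w=0$ and to every weight $w$ in $h$. Require also that $w\tau\le1$ for each such weight and each slot length $\tau$.

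Fix an integer $n\ge1$. Consider a slot of length $\tau$ on which $\hat x=c$, and a pair $(w,y)$ of its view. Add $n$ new *helpers* with initial values
$$z_j=y+j\Delta,\qquad j=0,\dots,n-1,\qquad\Delta=\frac{c-y}n,$$
and put $z_n=c$. All these values lie in $I$.

During this slot, the main agent listens to helper $0$, each helper listens to the next, and the last helper listens to the main agent. All these edges have weight $w$. The helpers are isolated in every other slot, and they broadcast at the start of each slot.

Carry out this construction for every slot and every pair. At each time the graph is a union of directed cycles, each of constant weight, so it is balanced. The main agent has exactly the history $h$. The histories of the helpers are in $\mathcal T$ by (A1) and (A2).

Helper $j$ moves from $z_j$ to $z_j+w\tau\Delta$, which lies between $z_j$ and $z_{j+1}$. For $f(z)=(z-s)_+$ we have
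$$f(z_j+w\tau\Delta)-f(z_j)=w\tau\big(f(z_{j+1})-f(z_j)\big),$$
unless $s$ lies strictly between $z_j$ and $z_{j+1}$. This happens for at most one $j$, and the discrepancy is then at most $2w\tau|\Delta|$.

The chain therefore changes $\sum_if(x_i)$ by $-w\tau\,(f(y)-f(c))$, up to an error of $2w\tau|I|/n$. The main agent contributes $f(x(T))-f(x(0))$. By (3), the total change differs from $g_h(s)$ by at most
$$\frac{2|I|}n\int_0^T\sum_kw_k\,dt,$$
uniformly in $s$. This is less than $\eta$ for large $n$. ∎
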